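# A short proof of the asymptotic theory of averaged isotonic estimates in bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharya and Lin (2010) estimate a dose-response curve $F$ and its inverse by averaging interpolated isotonic estimates over $r$ subgroups of $m$ equidistant dosages, with $n$ binary responses at each dosage. We derive their asymptotic theory from one deterministic lemma, assuming as they do that $F'$ is bounded away from zero and $F''$ is bounded. With $N=mn$ and $r\asymp(m^4/n)^{1/5}$, both estimates have mean integrated squared error (MISE) $O(N^{-4/5})$ if $m=O(n^{2/3})$. In the wider range $m=o(n^{3/2}/(\log n)^{5/2})$, the estimate of $F$ keeps this rate outside two shrinking boundary strips, and the estimate of an interior effective dosage is asymptotically Normal about its mean. Normality about the true dosage follows under their narrower conditions on $m$ and $r$. We also show that the boundary qualification is necessary when $m/n^{2/3}\to\infty$, unless $F(0)=0$ and $F(1)=1$.

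**Keywords:** Dose-response curve; effective dosage; isotonic regression; Bahadur representation; mean integrated squared error; asymptotic normality

## 1. Introduction

A basic task in bioassay and in environmental risk assessment is to find the dosage at which a prescribed fraction of subjects respond. Bhattacharya and Lin (2010), referred to below as BL, proposed a nonparametric adaptive method (NAM) for this task and stated three theorems on its large sample behavior. This article gives a short common proof of the three, with the corrections that their printed statements require.

Let $F(x)$ be the probability of a response at dosage $x\in[0,1]$. Throughout, $F$ is fixed and twice differentiable, and
$$f:=F'\ge\theta>0,\qquad |F''|\le M. \tag{1.1}$$
For $F(0)\le p\le F(1)$, the *effective dosage* is $\zeta_p=F^{-1}(p)$. There are $n$ subjects at each of the dosages $x_i=(i-1)/(m-1)$, $1\le i\le m$, and all $N=mn$ responses are independent. Write $p_i=F(x_i)$, and let $\hat p_i$ be the observed proportion of responses at $x_i$.

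Suppose $m=rs$, with $r,s$ nonrandom integers. For $1\le j\le r$, Group $j$ consists of the dosages
$$x_1,\quad x_j,\ x_{j+r},\ \dots,\ x_{j+(s-1)r},\quad x_m, \tag{1.2}$$
a repeated dosage being counted once. We call these the *nodes* of the group, and call an interval between consecutive nodes a *cell*. Put $h=r/(m-1)$. All cells have length $h$, except that the first and the last may be shorter. Different groups share only the nodes $0$ and $1$.

Within a group, the pool-adjacent-violators (PAV) estimate of Ayer et al. (1955) is
$$\tilde p_i=\max_{u\le i}\ \min_{v\ge i}\ \operatorname{average}\{\hat p_l: u\le l\le v\}, \tag{1.3}$$
where all indices refer to nodes of that group. Taking $u=i$ for a lower bound and $v=i$ for an upper bound gives
$$\min_{l\ge i}\hat p_l\ \le\ \tilde p_i\ \le\ \max_{l\le i}\hat p_l. \tag{1.4}$$
Say that two nodes $x_i,x_l$ are *in order* if $(\hat p_l-\hat p_i)(x_l-x_i)\ge0$. By (1.4), $\tilde p_i=\hat p_i$ whenever $x_i$ is in order with every other node.

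Let $\tilde F_j$ be the linear interpolant of the PAV values of Group $j$, and let $\tilde\zeta_{p,j}=\inf\{t\in[0,1]:\tilde F_j(t)\ge p\}$, with $\inf\emptyset=1$. The NAM estimates are
$$\tilde F=\frac1r\sum_{j=1}^r\tilde F_j,\qquad \tilde\zeta_p=\frac1r\sum_{j=1}^r\tilde\zeta_{p,j}. \tag{1.5}$$
Their MISEs are taken over $[0,1]$ and $[F(0),F(1)]$, respectively. We let $m,n\to\infty$, and write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The principal regime is
$$r\asymp(m^4/n)^{1/5},\qquad m=o\big(n^{3/2}/(\log n)^{5/2}\big). \tag{1.6}$$
It includes the case $r=O(1)$, $m\asymp n^{1/4}$.

The case $r=1$ goes back to Bhattacharya and Kong (2007), who used the fact that PAV is rarely active on a sparse grid. See also Tang et al. (2012, Proposition 3.4). Kernel alternatives are given by Müller and Schmitt (1988) and Dette et al. (2005), and Banerjee et al. (2019) average isotonic estimates over independent subsamples with a continuous design. Later work includes a numerical comparison (Bhattacharya and Lin (2013)) and a treatment of continuous responses (Lin et al. (2015)). We have seen only the abstracts of these last two papers, and know of no proof of the three theorems other than that of BL.

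**Remark 1.1.** BL (Remark 1.1) also allow the added end points to be omitted from (1.2), so that the groups are disjoint. Then $\tilde F$ is defined on $[x_r,x_{m-r+1}]$. We call this the *disjoint version*.

The difficult part of the theory concerns $\tilde\zeta_p$. BL work with the slope of the random inverse, which has a difference of sample proportions in its denominator. They expand this reciprocal, estimate the resulting expectations one by one, and argue separately for levels $p$ near a knot. We apply the mean value theorem to the true curve $F$ instead, and control the noise in each group by a single weighted maximum. No random denominator appears, knots need no separate treatment, and the bias of the inverse is never expanded.

The device of linearizing a quantile through the true curve comes from Bahadur (1966) and Ghosh (1971). Bounding an isotonic fit by monotone envelopes is classical (Barlow et al. (1972)); for related deterministic bounds, see Yang and Barber (2019). From probability we need only the inequality of Hoeffding (1963) and Lindeberg's central limit theorem.

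Section 2 begins with the deterministic lemma and a tail bound. Theorems 2.1 and 2.2 then give the rates for $\tilde F$ and $\tilde\zeta$, and Theorem 2.3 gives the limit laws. They are numbered as in BL. One printed assertion, Theorem 2.1(b) of BL, is false in part of its range if read as a bound over all of $[0,1]$. We prove it for the disjoint version throughout (1.6), and over $[0,1]$ in exactly the cases where it is true (see Proposition 2.1). Remark 2.2 lists the other, minor, differences in the statements.

## 2. Asymptotic Behavior

Below, $h\to0$ and $n$ is large. Constants, denoted by $C$ or implicit in $O(\cdot)$, do not depend on $n$, $j$ or $x$. The $L^2$ norm of a random variable is written $\|\cdot\|$.

Fix $x\in[0,1]$ and put $p=F(x)$, so that $\zeta_p=x$. Let $J=[3h,1-3h]$ and $e_i=\hat p_i-p_i$. Let $L_j$ be the linear interpolant of the *raw* proportions $\hat p_i$ of Group $j$. With $w(t)=1+|t-x|/h$, define
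$$Z_j=\max_{x_i\in\text{Group }j}\frac{|e_i|}{w(x_i)},\qquad W_j=Z_j+h^2,\qquad A_j=\{Z_j\le\theta h/16\}.$$
Define the remainder $R_j$ by
$$\tilde\zeta_{p,j}-x=-\frac{L_j(x)-p}{f(x)}+R_j. \tag{2.1}$$
Note that $|R_j|\le1+1/\theta$ always.

**Lemma 2.1.** *For small $h$, and for any numbers $\hat p_i\in[0,1]$ for which $A_j$ holds, the following are true.*

*(a) $|\tilde F_j(x)-p|+|\tilde\zeta_{p,j}-x|\le CW_j$, and $|\tilde\zeta_{p,j}-x|<h$.*

*(b) A node within $2h$ of $x$ is in order with every node at distance at least $h/2$ from it.*

*(c) If $x\in J$, then $\tilde F_j=L_j$ on $[x-h,x+h]$, and $|R_j|\le CW_j^2/h$.*

*Proof.* Drop the index $j$ from $Z,W,L,R$, and write $G=\tilde F_j$, $y=\tilde\zeta_{p,j}$.

(a) At the nodes, the raw proportions lie between $F-Zw$ and $F+Zw$. Both functions are nondecreasing, because $Z/h\le\theta$. By (1.4), the PAV values lie between them too. On a cell, $w$ varies by at most $1$, and $F$ is within $Mh^2$ of its chord. Hence
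$$|G(t)-F(t)|\le Z\big(2+|t-x|/h\big)+Mh^2\qquad(0\le t\le1). \tag{2.2}$$
Taking $t=x$ bounds $|G(x)-p|$.

Next, $p$ lies between $F(y)$ and $G(y)$. Indeed, either $G(y)=p$, or $y=0$ and $F(0)\le p<G(0)$, or $y=1$ and $G(1)<p\le F(1)$. Therefore, by (2.2),
$$\theta|y-x|\le|F(y)-p|\le|F(y)-G(y)|\le2Z+Mh^2+\tfrac{\theta}{16}|y-x|.$$
Thus $|y-x|\le\frac{16}{15\theta}(2Z+Mh^2)$. This is at most $CW$, and is less than $h$ for small $h$.

(b) If $|x_i-x|\le2h$ and $d=|x_l-x_i|\ge h/2$, then
$$|e_i|+|e_l|\le Z(6+d/h)\le13Zd/h<\theta d\le|p_l-p_i|.$$

(c) The cells meeting $[x-h,x+h]$ have their end points in $[x-2h,x+2h]\subset[h,1-h]$. Each such end point is at distance at least $h$ from all other nodes. By (b) and (1.4), PAV leaves its value unchanged, so $G=L$ on these cells.

These cells have length $h$, and $|e_i|\le3Z$ at their end points. Consequently $D=L-F$ is Lipschitz on $[x-h,x+h]$ with constant $6Z/h+Mh$. By (a), $y\in(x-h,x+h)$, so $L(y)=G(y)=p$. In other words, $D(y)=F(x)-F(y)$. It follows that
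$$f(x)R=f(x)(y-x)+D(x)=\big[F(x)+f(x)(y-x)-F(y)\big]+\big[D(x)-D(y)\big].$$
The first bracket is at most $M(y-x)^2/2$ in absolute value, and the second at most $(6Z/h+Mh)|y-x|$. Both are $O(W^2/h)$ by (a). □

**Lemma 2.2.** *One has $P(A_j^c)\le\varepsilon:=16\exp(-\theta^2nh^2/128)$. If $nh^4=O(1)$, then also*
$$\|\tilde F_j(x)-p\|+\|\tilde\zeta_{p,j}-x\|\le C\big(n^{-1/2}+\varepsilon^{1/2}\big)\qquad(x\in[0,1]), \tag{2.3}$$
$$\|R_j1_{A_j}\|\le\frac{C}{nh},\qquad\|R_j\|\le C\Big(\frac1{nh}+\varepsilon^{1/2}\Big)\qquad(x\in J). \tag{2.4}$$

*Proof.* Hoeffding's inequality states that $P(|e_i|>z)\le2e^{-2nz^2}$ for $z>0$. For each integer $k\ge1$, at most four nodes of the group satisfy $k\le w(x_i)<k+1$. Hence
$$P(Z_j>z)\le\min\Big\{1,\ 8\sum_{k\ge1}e^{-2nk^2z^2}\Big\}\le16e^{-2nz^2}.$$
For the last step, sum a geometric series if $e^{-2nz^2}\le1/2$; otherwise the bound exceeds $1$.

The choice $z=\theta h/16$ gives the first claim. Integrating the tail gives $EZ_j^4=O(n^{-2})$, and so $EW_j^4=O(n^{-2})$ when $nh^4=O(1)$. Now apply Lemma 2.1 on $A_j$, and use the boundedness of the errors on $A_j^c$. □

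Write $\bar L$ and $\bar R$ for the averages of the $L_j$ and the $R_j$. Since $EL_j$ is the linear interpolant of $F$,
$$|E\bar L(x)-p|\le Mh^2. \tag{2.5}$$
Under (1.6), direct substitution gives
$$h\asymp N^{-1/5},\qquad rn\asymp h^{-4},\qquad nh^2\asymp(n^{3/2}/m)^{2/5},\qquad nh^3\asymp(n^{2/3}/m)^{3/5}. \tag{2.6}$$
In particular $nh^4=O(1)$ and $nh^2/\log n\to\infty$. As $N\le n^{5/2}$ eventually, (1.6) thus implies $\varepsilon=O(N^{-a})$ for every $a>0$.

**Theorem 2.1.** *Assume (1.1) and (1.6).*

*(a) $E(\tilde F(x)-F(x))^2=O(N^{-4/5})$ uniformly for $x\in J$. For the disjoint version this holds uniformly on the whole domain, so that its MISE is $O(N^{-4/5})$.*

*(b) The MISE of $\tilde F$ over $[0,1]$ is $O(N^{-4/5})$ if $m=O(n^{2/3})$, and in particular if $r=O(1)$, $m\asymp n^{1/4}$. The same holds without this restriction on $m$ if $F(0)=0$ and $F(1)=1$.*

*Proof.* (a) For $x\in J$, we have $\tilde F_j(x)=L_j(x)$ on $A_j$ by Lemma 2.1(c). Also, the $L_j(x)$ are independent, since they do not involve the shared nodes, and each has variance at most $1/n$. By (2.5) and (2.6),
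$$\|\bar L(x)-p\|\le Mh^2+(rn)^{-1/2}=O(h^2),\qquad\|\tilde F(x)-\bar L(x)\|\le\varepsilon^{1/2}=O(h^2). \tag{2.7}$$
Since $h^4\asymp N^{-4/5}$, this proves the first assertion.

In the disjoint version, Lemma 2.1(b) and the bound on $P(A_j^c)$ hold with the same proofs. There are no shared nodes and no short cells, so (2.7) holds on the whole domain.

(b) The set $[0,1]\setminus J$ has length $6h$. By (2.3), it contributes $O(h/n)$ to the MISE. By (2.6), this is $O(h^4)$ when $m=O(n^{2/3})$.

If $F(0)=0$ and $F(1)=1$, then $\hat p_1=0$ and $\hat p_m=1$ almost surely. The shared nodes are then nonrandom and are in order with all other nodes. Every pair of nodes closer than $h$ contains one of them. So, for every $x\in[0,1]$, the $L_j(x)$ are independent, and $\tilde F_j(x)=L_j(x)$ on $A_j$ by Lemma 2.1(b) and (1.4). Thus (2.7) holds on $[0,1]$. □

The result for the inverse curve now follows from (2.1).

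**Theorem 2.2.** *Assume (1.1), $r\asymp(m^4/n)^{1/5}$ and $m=O(n^{2/3})$. Then $\mathrm{MISE}(\tilde\zeta)=O(N^{-4/5})$. This includes the case $r=1$, $m\asymp n^{1/4}$.*

*Proof.* Here (1.6) holds, and $1/(nh)=O(h^2)$ by (2.6). For $x\in J$, averaging (2.1) and using (2.7) and (2.4) gives
$$\|\tilde\zeta_p-x\|\le\theta^{-1}\|\bar L(x)-p\|+\|\bar R\|=O(h^2).$$
For $x\notin J$, (2.3) gives $\|\tilde\zeta_p-x\|=O(n^{-1/2})$. Integrating the squares with respect to $dp=f(x)\,dx$, one obtains $\mathrm{MISE}(\tilde\zeta)=O(h^4+h/n)=O(h^4)$. □

For the limit laws, let $\lambda_j\in[0,1]$ be the relative position of $\zeta_p$ in a cell of Group $j$ containing it, and put
$$\bar\delta^2(p)=\frac1r\sum_{j=1}^r\big\{\lambda_j^2+(1-\lambda_j)^2\big\}\in[1/2,1],\qquad\sigma^2(p)=\frac{p(1-p)}{f^2(\zeta_p)}.$$

**Theorem 2.3.** *Assume (1.1), and fix $p\in(F(0),F(1))$.*

*(a) If $r=1$, $m/n^{1/4}\to\infty$ and $m=o(n^{1/2})$, then*
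$$\sqrt n\,(\tilde\zeta_p-\zeta_p)/\bar\delta(p)\xrightarrow{\mathcal L}N(0,\sigma^2(p)).$$

*(b) If (1.6) holds, then*
$$\sqrt{rn}\,(\tilde\zeta_p-E\tilde\zeta_p)/\bar\delta(p)\xrightarrow{\mathcal L}N(0,\sigma^2(p)).$$

*(c) If $m=o(n^{2/3}/\log\log n)$ and $r\asymp(m^4/n)^{1/5}/(\log\log n)^{6/5}$, then*
$$\sqrt{rn}\,(\tilde\zeta_p-\zeta_p)/\bar\delta(p)\xrightarrow{\mathcal L}N(0,\sigma^2(p)).$$

*Proof.* In all three cases $nh^4=O(1)$, and $x=\zeta_p$ eventually lies in $J$. The variable $\bar L(x)-E\bar L(x)$ is a sum of $2rn$ independent centered terms, one for each subject at an end point of the $r$ cells containing $x$. Each term is bounded by $1/(rn)$. Since $p_i=p+O(h)$ at these end points,
$$rn\operatorname{Var}\bar L(x)=\bar\delta^2(p)\,p(1-p)+O(h).$$
After standardization the terms are uniformly $O((rn)^{-1/2})$, so Lindeberg's condition holds. Hence
$$-\frac{\sqrt{rn}\,\big(\bar L(x)-E\bar L(x)\big)}{f(x)\,\bar\delta(p)}\xrightarrow{\mathcal L}N(0,\sigma^2(p)). \tag{2.8}$$
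It remains to show that the other terms in the average of (2.1) are negligible.

(a) and (c). In both cases,
$$rnh^4\to0,\qquad r/(nh^2)\to0. \tag{2.9}$$
Indeed, in (a) these quantities have orders $n/m^4$ and $m^2/n$. In (c) they have orders $(\log\log n)^{-6}$ and $(mn^{-2/3}\log\log n)^{6/5}$.

By (2.5) and the first limit in (2.9), $\sqrt{rn}\,(E\bar L(x)-p)\to0$. By Lemma 2.2 and the second limit,
$$P\Big(\bigcup_jA_j^c\Big)\le r\varepsilon\le\frac{Cr}{nh^2}\to0,\qquad\sqrt{rn}\,\Big\|\frac1r\sum_jR_j1_{A_j}\Big\|\le C\Big(\frac r{nh^2}\Big)^{1/2}\to0.$$
So $\sqrt{rn}\,\bar R\to0$ in probability, and (2.8) gives both assertions.

(b) It suffices to prove that $\sqrt{rn}\,\|\bar R-E\bar R\|\to0$. Let $R_j^*$ be $R_j$ recomputed with the shared values $\hat p_1,\hat p_m$ replaced by $p_1,p_m$. The $R_j^*$ are independent.

The replacement does not increase $Z_j$ and does not change $L_j$ on $[x-h,x+h]$. So, on $A_j$, Lemma 2.1 applies to both sets of data, and both inverse estimates equal the first point of $(x-h,x+h)$ at which $L_j=p$. Thus $R_j^*=R_j$ on $A_j$, whence $\|R_j-R_j^*\|\le C\varepsilon^{1/2}$. By independence and (2.4),
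$$\sqrt{rn}\,\|\bar R-E\bar R\|\le\sqrt n\,\max_j\|R_j^*\|+C\sqrt{rn\varepsilon}\le\frac C{\sqrt n\,h}+C\sqrt{N\varepsilon}\to0.\qquad\square$$

The last result is not used in the proofs above. It shows that the alternatives in Theorem 2.1(b) are necessary, because averaging does not reduce the noise at a shared node.

**Proposition 2.1.** *Assume (1.1) and (1.6), and suppose $F(0)>0$ or $F(1)<1$. Then, for some $c>0$ and all large $n$, the MISE of $\tilde F$ over $[0,1]$ is at least $c\,(m/n^{2/3})^{3/5}N^{-4/5}$.*

*Proof.* By symmetry suppose $F(0)>0$, so that $v:=\operatorname{Var}(e_1)\asymp1/n$. Let $0\le x\le h/4$. By (1.3), each $\tilde F_j(x)$ is a nondecreasing function of $\hat p_1$. Conditioning on the other proportions therefore gives $\operatorname{Cov}(\tilde F_j(x),e_1)\ge0$.

The first positive nodes of the $r$ groups are $h/r,2h/r,\dots,h$, in some order. At least half of them are $\ge h/2$. For such a group, $\tilde F_j(x)=L_j(x)$ on $A_j$, by Lemma 2.1(b) and (1.4). Moreover, $L_j(x)$ gives $\hat p_1$ weight at least $1/2$. Hence $\operatorname{Cov}(\tilde F_j(x),e_1)\ge v/2-\varepsilon$ for these groups.

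Averaging gives $\operatorname{Cov}(\tilde F(x),e_1)\ge v/5$ for large $n$, and the Cauchy–Schwarz inequality yields $\operatorname{Var}\tilde F(x)\ge v/25$. So the MISE is at least $hv/100$, which has the stated order by (2.6). □

**Remark 2.1.** For example, if $F(x)=(1+x)/3$, $m=n$ and $r\asymp n^{3/5}$, the MISE over $[0,1]$ is at least of order $N^{-7/10}$. The loss is easily repaired. On $[0,3h]$, replace $\tilde F$ by the line through its values at $3h$ and $6h$, and do likewise near $1$. The extrapolation weights are bounded, so Theorem 2.1(a) and Taylor's formula give the modified estimate MISE $O(N^{-4/5})$ over $[0,1]$ throughout (1.6).

**Remark 2.2.** Our statements differ from the printed ones of BL in three further respects.

(i) Their Theorem 2.2(a) is printed with $m=O(n^{1/4})$, but its proof takes $m\asymp n^{1/4}$, and this is needed. For $r=1$, the estimate $\tilde\zeta$ has at most $m+1$ linear pieces. If $F^{-1}(p)=(p+p^2)/2$, its integrated squared error is therefore at least of order $m^{-4}$, which is of larger order than $N^{-4/5}$ when $m=o(n^{1/4})$. In their Theorem 2.2(b), we read $m/n^{2/3}\nrightarrow\infty$ as $m=O(n^{2/3})$, which is how their proof uses it.

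(ii) In their Theorem 2.3, $f(p)$ must be read as $f(\zeta_p)$, and $p$ must be interior to the range of $F$.

(iii) Their Theorem 2.3(a) requires $m$ to be below a constant multiple of $(n/\log n)^{1/2}$. Our condition $m=o(n^{1/2})$ is weaker. Their hypothesis $m/n^{1/4}\to\infty$ is not needed in our part (b).
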